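\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Random Forest Kernels by Local Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vu, Kapar, Wright and Watson state that the random forest kernel is positive semidefinite and doubly stochastic, asymptotically universal, and asymptotically characteristic. We give a short, self-contained proof of these properties. The first is a sum of squares, the second comes from averaging a continuous function over small leaves, and the third is an application of Cauchy--Schwarz. The theorem is false as printed, so what we prove is a corrected statement. Its maximum mean discrepancy must be multiplied by $\sqrt n$, two hypotheses of a lemma cited in the original proof must be restored, and uniform approximation needs a growing number of trees. Counterexamples show that none of these corrections can be omitted.
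\end{abstract}

\section{Introduction}\label{sect:intro}

A random forest (RF) \citep{breiman} predicts by taking a weighted average of training labels. The weights form a kernel that is learned from the data, and it is natural to ask whether this kernel can approximate every continuous function and distinguish every pair of distributions. The main theorem of Vu et al.\ \citep[Thm.~3.4]{vu} answers both questions positively in the large sample limit, and motivates their method for autoencoding with forests.

Their argument is indirect. It collects the functions representable by trees into an algebra, cites a lemma of Meinshausen \citep{meinshausen} to separate points, applies the Stone--Weierstrass theorem, and adapts the result that universal kernels are characteristic \citep{gretton}. We observe that the forest already supplies an explicit approximant, which also serves as a test function for distinguishing measures.

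We make three contributions.
(1) We derive each part of the theorem in a few lines, using one expansion of the kernel and the fact that leaves are small on average.
(2) We prove that fact directly, uniformly over the feature space. The only results we import are the Glivenko--Cantelli theorem and the fact that continuous functions determine a measure.
(3) We show that the printed statement cannot be proved, and that each change we make to it is needed.

Sect.~\ref{sect:related} recalls the original claim and earlier work. Sect.~\ref{sect:kernel} states the theorem and Sect.~\ref{sect:counter} justifies the corrections. Sects.~\ref{sect:discussion} and~\ref{sect:conclusion} compare the two arguments and list what is left open.

\section{Background}\label{sect:related}

Let $\{\x_i,y_i\}_{i=1}^n$ be i.i.d., with features drawn from $P_X$ on a compact set $\X\subset\mathbb R^d$. Distances and diameters are taken in the maximum norm. A forest has $B=B_n$ trees with axis-aligned splits, grown by independent runs of one randomized algorithm. Each run selects $s=s_n$ indices independently of the data and places its splits using only those observations. In particular, the trees are i.i.d.\ given the data.

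Let $\mathcal L$ list the leaves of all $B$ trees, with multiplicity, and let $N_L$ count the training points in leaf $L$. The kernel of \citep[Eq.~1]{vu} can be written
\begin{equation}\label{eq:kernel}
k_n(\x,\x')=\frac1B\sum_{L\in\mathcal L}\frac{\one_L(\x)\,\one_L(\x')}{N_L}.
\end{equation}
Its reproducing kernel Hilbert space (RKHS) $\mathcal H_n$ is the finite-dimensional span of the functions $k_n(\cdot,\x)$. As in \citep[Eq.~2]{vu}, the forest's fit to a target $f^*\in C(\X)$ is
\begin{equation}\label{eq:fit}
f_n=\sum_{i=1}^n k_n(\cdot,\x_i)\,f^*(\x_i)\in\mathcal H_n.
\end{equation}
The outcomes $y_i$ that guide the splits may equal $f^*(\x_i)$, but need not. The maximum mean discrepancy (MMD) between Borel probability measures is given by
\[
\MMD^2(\mu,\nu;k_n)=\iint k_n\,d(\mu-\nu)\,d(\mu-\nu).
\]

Vu et al.\ impose five regularity conditions:
\begin{itemize}[noitemsep,leftmargin=3em]
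\item[(A1)] Separate parts of a tree's data choose its splits and label its leaves.
\item[(A2)] Subsamples are drawn without replacement, with $s\to\infty$ and $s/n\to0$.
\item[(A3)] Each internal node splits on each feature with probability at least $\rho>0$.
\item[(A4)] Each child receives at least a fraction $\gamma\in(0,1/2]$ of its parent's observations.
\item[(A5)] The number of leaves per tree diverges and is $o(n)$.
\end{itemize}
As usual, the probability in (A3) is over the tree's randomization, given the data, the subsample, and the splits above the node. The observations counted in (A4) may be the whole subsample or either of its two parts. We use only that their indices are chosen independently of the data and that their number diverges, and we write $\hat P$ for their empirical measure. By (A4), every $N_L$ is positive.

Under (A1)--(A5), they claim that (a) $k_n$ is positive semidefinite (PSD) with a doubly stochastic kernel matrix; (b) $\lVert f^*-f_n\rVert_\infty\to0$ in probability for each $f^*\in C(\X)$; and (c) $\mu=\nu$ if and only if $\MMD(\mu,\nu;k_n)\to0$ in probability. Their statement leaves the dependence of $f_n$ on $f^*$ implicit, and Eq.~\ref{eq:fit} is how we read it.

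We know of no other proof of (b) or (c) for this kernel. The related proximity kernel, which omits the factor $1/N_L$, was studied in \citep{davies,scornet}. Panda et al.\ \citep{panda} address its characteristic property assuming that all cells shrink, and De and Huling \citep{de} establish its universality for uniformly random partitions. Shrinkage of the leaf around a \emph{fixed} point under (A3) and (A4) goes back to Meinshausen \citep{meinshausen}; see also \citep{wagerathey,bettinger}. The uniform results of Zhang et al.\ \citep{zhang} and Bladt and Lemvig \citep{bladt} control the \emph{largest} leaf, either by assumption or by forcing every path to use every feature. Bladt and Lemvig also show that the largest leaf need not shrink when features are chosen at random \citep[Prop.~2.23]{bladt}. We therefore control the average over trees.

\section{Kernel Properties}\label{sect:kernel}

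The lemma of Meinshausen on which the original proof relies has two hypotheses that are missing from (A1)--(A5) and that we need:
\begin{itemize}[noitemsep,leftmargin=3em]
\item[(M1)] $\X=[0,1]^d$, and $P_X$ has a density with values in $[c_-,c_+]\subset(0,\infty)$.
\item[(M2)] The depth of a tree's shallowest leaf tends to infinity in probability.
\end{itemize}
Meinshausen phrases (M2) by asking that no leaf retain a fixed share of the observations. This is equivalent, since (A4) gives a node of depth $D$ a share between $\gamma^D$ and $(1-\gamma)^D$. Condition (M1) also appears in later work of Vu and Watson \citep{vuwatson}. Our main result follows; proofs are collected in Appx.~\ref{appx:proofs}.

\begin{theorem}[RF kernel properties]\label{thm:main}
Assume (A3), (A4), (M1) and (M2).
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every $n$, the kernel $k_n$ is PSD and $\mathbf K=[k_n(\x_i,\x_j)]\in[0,1]^{n\times n}$ is doubly stochastic.
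\item Let $B\to\infty$, however slowly. For every $f^*\in C(\X)$ and $\epsilon>0$,
\[
\lim_{n\to\infty}P\big(\lVert f^*-f_n\rVert_\infty\ge\epsilon\big)=0.
\]
\item Let $B$ be arbitrary. Borel probability measures $\mu,\nu$ on $\X$ are equal if and only if
\[
\lim_{n\to\infty}P\big(\sqrt n\,\MMD(\mu,\nu;k_n)\ge\epsilon\big)=0\quad\text{for all }\epsilon>0.
\]
If $\mu\ne\nu$, this probability tends to one for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

Thus $k_n$ itself gives distinct mean embeddings to any two distinct measures, with probability tending to one. Part (a) needs only that leaves are occupied. Parts (b) and (c) depend on the forest through a single quantity.

\begin{definition}[Kernel radius]
The \emph{radius} of $k_n$ at $\x$ is $r_n(\x)=\sum_{i=1}^n k_n(\x,\x_i)\dist(\x,\x_i)$.
\end{definition}

The assumptions serve only to make this radius small. Nothing is lost in the reduction, even on the general compact metric spaces considered in \citep{vu}.

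\begin{proposition}[Exact criterion]\label{prop:exact}
Let $\X$ be any compact metric space, and define $k_n$ by Eq.~\ref{eq:kernel} from any $B$ random partitions into occupied Borel cells. The conclusion of Thm.~\ref{thm:main}(b) holds if and only if $\lVert r_n\rVert_\infty\to0$ in probability. In that case the conclusion of (c) holds too.
\end{proposition}

For instance, if one simply assumes that the largest leaf diameter in the forest vanishes in probability, all three conclusions hold on any compact $\X$ and for any $B$.

\section{Counterexamples}\label{sect:counter}

Thm.~\ref{thm:main} departs from the printed statement by the factor $\sqrt n$ and by three hypotheses. We take the factor first.

\begin{proposition}[Vanishing MMD]\label{prop:mmd}
Assume (A2) and (A4). If $\mu,\nu$ have densities $u,v\in L^2(P_X)$ with respect to $P_X$, then
\[
\E\big[\MMD^2(\mu,\nu;k_n)\big]\le\frac{1}{n-s+1}\int(u-v)^2\,dP_X.
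\]
\end{proposition}

Conditions (A4) and (A5) prevent $P_X$ from being a point mass, so some set $A$ has $0<P_X(A)<1$. The distinct measures $P_X$ and $P_X(\cdot\mid A)$ then have vanishing MMD. Hence the printed version of (c) fails for \emph{every} forest satisfying (A1)--(A5), and no factor of order $o(\sqrt n)$ repairs it. The factor $\sqrt n$ amounts to dividing by leaf frequencies $N_L/n$ in Eq.~\ref{eq:kernel}, which leaves the set $\mathcal H_n$ unchanged.

\begin{proposition}[Added hypotheses]\label{prop:needed}
Even under all of (A1)--(A5), parts (b) and (c) of Thm.~\ref{thm:main} can fail if either (M1) or (M2) is dropped. For every fixed $B$, the conclusion of (b) can fail although both hold. In each case, (b) still fails if $f_n$ may be chosen freely in $\mathcal H_n$.
\end{proposition}

\section{Discussion}\label{sect:discussion}

Most of our ingredients are classical. Part (a) is the feature map argument of \citep{vu} in compressed form. The estimate behind (b) is the standard bias bound for local averaging \citep{stone}, and Prop.~\ref{prop:exact} is in the spirit of Korovkin's theorem \citep{korovkin}. Testing an MMD against an approximant of a continuous function comes from Gretton et al.\ \citep{gretton}. Contraction of a side length along one path follows \citep{meinshausen,denil}, and discretizing to obtain uniform bounds for forests appears in \citep{wagerwalther}.

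Two choices keep the proof short. First, Eq.~\ref{eq:fit} is both the approximant and the test function, so we need no function algebra, density theorem, or RKHS theory. Second, we truncate the trees at a fixed depth before letting $n$ grow. All remaining nodes are then wide enough that a fixed finite grid meets each of them, and no rates of convergence are required.

The direct route also avoids three gaps in the original one. Its algebra consists of continuous functions with finitely many values, which are constant when $\X$ is connected. Density of a union over all trees does not imply that the forest actually grown approximates well. Finally, passing from (b) to (c) requires a bound on the RKHS norm of the approximant, and this is where $\sqrt n$ enters.

Two limitations remain. We do not claim that (M1) is the weakest possible design condition, and it excludes categorical features, for which one must check Prop.~\ref{prop:exact} separately. Also, universality concerns approximation, so Eq.~\ref{eq:fit} uses noiseless values of $f^*$. Appx.~\ref{appx:noise} adds bounded noise under a condition on leaf size.

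\section{Conclusion}\label{sect:conclusion}

The RF kernel is asymptotically universal and characteristic because it averages over small neighborhoods. With the normalization and hypotheses corrected, this observation yields a complete elementary proof. We leave open whether, for given $\rho$, $\gamma$ and $P_X$, a large but fixed number of trees makes $\mathcal H_n$ asymptotically dense through approximants other than $f_n$.

\appendix

\section{Proofs}\label{appx:proofs}

The proof of Thm.~\ref{thm:main} is contained in Appx.~\ref{appx:main}. It uses two textbook facts, in which a \emph{box} is a product of intervals.
\begin{itemize}[noitemsep,leftmargin=3em]
\item[(F1)] (Glivenko--Cantelli.) If $\hat P$ is the empirical measure of $m$ i.i.d.\ draws from $P_X$, then $\sup_R|\hat P(R)-P_X(R)|\to0$ in probability as $m\to\infty$, where $R$ ranges over boxes \citep[Chs.~12--13]{dgl}.
\item[(F2)] Borel probability measures on a metric space are equal if they give the same integral to every bounded continuous function \citep[Thm.~1.2]{billingsley}.
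\end{itemize}

\subsection{Proof of Thm.~\ref{thm:main} (RF kernel properties)}\label{appx:main}

\paragraph{(a) PSD}
For any finite signed measure $\sigma$, Eq.~\ref{eq:kernel} gives
\begin{equation}\label{eq:squares}
\iint k_n\,d\sigma\,d\sigma=\frac1B\sum_{L\in\mathcal L}\frac{\sigma(L)^2}{N_L}\ge0.
\end{equation}
Taking $\sigma$ finitely supported shows that $k_n$ is PSD. The kernel is symmetric and nonnegative, and $\sum_i k_n(\x,\x_i)=B^{-1}\sum_L\one_L(\x)=1$ for every $\x$. Hence $\mathbf K$ is doubly stochastic.

\paragraph{(b) Universal}
We first show that the kernel radius vanishes.

\begin{lemma}[Shrinkage]\label{lem:shrink}
For any $B$, we have $\sup_{\x}\E\,r_n(\x)\to0$. If $B\to\infty$, then $\E\lVert r_n\rVert_\infty\to0$.
\end{lemma}

\begin{proof}
Fix a depth $D$ and put $a=\gamma c_-/(3c_+)$.

\smallskip\noindent(1) \emph{One split.}
For a given tree, let $A$ be the event that $|\hat P(R)-P_X(R)|\le\gamma^D/2$ for all boxes $R$. By (A4), a node $R$ of depth at most $D$ has $\hat P(R)\ge\gamma^D$, so on $A$ the ratio $P_X(R)/\hat P(R)$ lies in $[1/2,3/2]$. For a parent $R$ and child $R'$ within this depth, (A4) therefore gives $P_X(R')\ge\gamma P_X(R)/3$, and (M1) gives $\vol(R')\ge a\vol(R)$. This applies to both children. So on $A$, each such split multiplies the side it cuts by a factor in $[a,1-a]$.

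\smallskip\noindent(2) \emph{One point.}
Fix $\x$ and a feature $j$. Let $W_t$ be the $j$th side length of the depth-$t$ node containing $\x$, or zero if there is no such node. Condition on the data and the tree's sample indices, which determine $A$. On $A$, step (1) and (A3) give $\E W_{t+1}\le(1-\rho a)\E W_t$ for $t<D$, and so $\E W_D\le(1-\rho a)^D$.

Let $G$ be the event that $A$ holds and no leaf has depth less than $D$. Then $P(G)\to1$ by (F1) and (M2). Define $h(\x)\in[0,1]$ as the diameter of the depth-$D$ node containing $\x$ on $G$, and as $1$ off $G$. A diameter is at most the sum of the $d$ sides, so
\[
\bar h(\x):=\E[h(\x)\mid\text{data}]\le\theta:=d(1-\rho a)^D+P(G^c\mid\text{data}).
\]
Let $H$ be the average of $h$ over the $B$ trees. Since $h(\x)$ bounds the diameter of the leaf containing $\x$, we have $r_n\le H$. Thus $\sup_{\x}\E\,r_n(\x)\le\E\theta\to d(1-\rho a)^D$. As $D$ is arbitrary, the first claim follows.

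\smallskip\noindent(3) \emph{All points.}
Fix an integer $q>a^{-D}$ and the grid $V=\{0,1/q,\dots,1\}^d$. Let $V(\x)$ be the $2^d$ corners of a grid cube containing $\x$. On $G$, every side of the depth-$D$ node containing $\x$ has length at least $a^D>1/q$. In each coordinate it therefore contains an endpoint of the cube's side, so the node contains a point of $V(\x)$. Off $G$, the function $h$ is constant. In both cases $h(\x)\le\sum_{\z\in V(\x)}h(\z)$. Averaging over trees,
\[
\lVert r_n\rVert_\infty\le2^d\max_{\z\in V}H(\z)\le2^d\Big(\theta+\sum_{\z\in V}|H(\z)-\bar h(\z)|\Big).
\]
Given the data, $H(\z)$ is an average of $B$ independent variables in $[0,1]$, with mean $\bar h(\z)$ and variance at most $1/B$. Hence
\[
\E\lVert r_n\rVert_\infty\le2^d\big(\E\theta+|V|/\sqrt B\big)\to2^dd(1-\rho a)^D,
\]
and again $D$ is arbitrary.
\end{proof}

Now let $f^*\in C(\X)$ and $\eta>0$. Since $f^*$ is bounded and uniformly continuous, there is an $M$ such that $|f^*(\x)-f^*(\x')|\le\eta+M\dist(\x,\x')$ for all $\x,\x'$. The weights $k_n(\x,\x_i)$ are nonnegative and sum to one, so
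\begin{equation}\label{eq:bias}
|f^*(\x)-f_n(\x)|\le\eta+M\,r_n(\x).
\end{equation}
Take $\eta=\epsilon/2$. Part (b) follows from Lemma~\ref{lem:shrink} and Markov's inequality.

\paragraph{(c) Characteristic}
If $\mu=\nu$, the MMD is zero. Otherwise let $\sigma=\mu-\nu$, and use (F2) to choose $f^*\in C(\X)$ with $\lVert f^*\rVert_\infty\le1$ and $2\epsilon:=\int f^*d\sigma>0$. We have $f_n=B^{-1}\sum_L\bar f_L\one_L$, where $\bar f_L\in[-1,1]$ is the mean of $f^*$ over the training points in $L$. By Cauchy--Schwarz, the identity $\sum_LN_L=Bn$, and Eq.~\ref{eq:squares},
\[
\int f_n\,d\sigma\le\frac1B\sum_L|\sigma(L)|
\le\Big(\frac1B\sum_LN_L\Big)^{1/2}\Big(\frac1B\sum_L\frac{\sigma(L)^2}{N_L}\Big)^{1/2}
=\sqrt n\,\MMD(\mu,\nu;k_n).
\]
Integrating Eq.~\ref{eq:bias} gives $\E|\int(f^*-f_n)\,d\sigma|\le2\eta+2M\sup_{\x}\E\,r_n(\x)$. Since $\eta$ is arbitrary, the first claim of Lemma~\ref{lem:shrink} shows that $\int f_n\,d\sigma\to2\epsilon$ in probability. Therefore $P(\sqrt n\,\MMD(\mu,\nu;k_n)\ge\epsilon)\to1$. \qed

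\subsection{Proof of Prop.~\ref{prop:exact} (Exact criterion)}

Suppose $\lVert r_n\rVert_\infty\to0$ in probability. As $r_n$ is bounded by the diameter of $\X$, both limits in Lemma~\ref{lem:shrink} hold, and the rest of Appx.~\ref{appx:main} applies unchanged.

Conversely, assume (b) and let $Z$ be a finite $\eta$-net of $\X$. For $\z\in Z$, put $g_{\z}=\dist(\cdot,\z)$ and let $g_{\z,n}$ be its fit under Eq.~\ref{eq:fit}. If $\dist(\x,\z)\le\eta$, the triangle inequality gives $r_n(\x)\le\eta+g_{\z,n}(\x)$, while $g_{\z}(\x)\le\eta$. Hence
\[
\lVert r_n\rVert_\infty\le2\eta+\max_{\z\in Z}\lVert g_{\z,n}-g_{\z}\rVert_\infty.
\]
The maximum vanishes in probability, and $\eta$ is arbitrary. \qed

\subsection{Proof of Prop.~\ref{prop:mmd} (Vanishing MMD)}

By Eq.~\ref{eq:squares}, it suffices to treat one tree. Condition on the tree and its subsample. Leaves with $P_X(L)=0$ contribute nothing, so let $p=P_X(L)>0$. The leaf contains a subsample point by (A4), and the other $n-s$ observations are independent of the tree. Thus $N_L\ge1+Z$ with $Z\sim\mathrm{Bin}(n-s,p)$, and a standard binomial identity \citep[Lemma~4.1]{gyorfi} gives
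\[
\E\frac1{N_L}\le\E\frac1{1+Z}=\frac{1-(1-p)^{n-s+1}}{(n-s+1)p}\le\frac1{(n-s+1)p}.
\]
By Cauchy--Schwarz, $(\mu(L)-\nu(L))^2\le p\int_L(u-v)^2\,dP_X$. Multiply the two bounds and sum over leaves. \qed

\subsection{Proof of Prop.~\ref{prop:needed} (Added hypotheses)}

In each example $P_X$ is uniform on $\X$, $\gamma=1/3$, $s=\lfloor\sqrt n\rfloor$, and $f^*$ is the first coordinate. Splits are placed using $m=\lfloor s/2\rfloor$ points. Trees stop at a depth $D_n\to\infty$ with $m3^{-D_n}\ge6$ for large $n$. Every node then holds $N\ge6$ of these points. Since $[N/3,2N/3]$ contains at least two integers, at least two cuts midway between consecutive points satisfy (A4), one being the median cut. Conditions (A1)--(A5) hold in all three constructions.

\paragraph{Without (M1)}
Let $\X=[0,1]\cup[2,3]$. At each node, at most one admissible cut lies between points from different components. Always use another. Then $1$ and $2$ share a leaf in every tree. All functions in $\mathcal H_n$ agree at these points and $\MMD(\delta_1,\delta_2;k_n)=0$, so (b) and (c) fail for any $B$.

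\paragraph{Without (M2)}
Let $\X=[0,1]$ and use median cuts, but leave the root's left child unsplit. The root's cut exceeds $1/4$ with probability tending to one. If $B\to\infty$ slowly enough, this holds for all trees simultaneously. Then $0$ and $1/4$ share a leaf in every tree, and we conclude as before.

\paragraph{With fixed $B$}
We extend the single-tree obstruction of \citep[Prop.~2.23]{bladt}. Let $\X=[0,1]^2$ and define $\rho\le1/3$ by $(1-\rho)^B=2/3$. Each node independently selects the first feature with probability $\rho$ and the second otherwise. It cuts the selected side at its midpoint if this satisfies (A4), and at the median if not. Up to a fixed depth there are finitely many dyadic boxes, so by the law of large numbers only midpoints are used, with probability tending to one. This remains true up to depth $D_n$ if $D_n$ grows slowly enough.

Consider the forest with the same feature choices and only midpoint cuts. Let $p_D$ be the probability that some strip $[0,1]\times I$ is a depth-$D$ node in all $B$ trees. For such a strip to exist at depth $D+1$, all roots must select the second feature and one of the two halves must contain a common strip $D$ levels further down. Hence
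\[
p_0=1,\qquad p_{D+1}=\tfrac23\big(1-(1-p_D)^2\big),
\]
and $p_D\ge1/2$ by induction. Every $f\in\mathcal H_n$ is constant on a strip that is a leaf of all trees. So $\inf_{f\in\mathcal H_n}\lVert f^*-f\rVert_\infty\ge1/2$ with probability at least $1/2-o(1)$. \qed

\section{Noisy labels}\label{appx:noise}

Suppose $y_i=f^*(\x_i)+\xi_i$, where $\E[\xi_i\mid\x_i]=0$ and $|\xi_i|\le\tau$, and suppose $\min_LN_L/\log n\to\infty$ in probability. Then Thm.~\ref{thm:main}(b) also holds for the predictor $\sum_ik_n(\cdot,\x_i)y_i$.

Indeed, this predictor differs from $f_n$ by at most the largest absolute mean of the noise over a leaf. We bound that mean by a union bound over boxes, as in \citep{wagerwalther}. Condition on the features. Boxes pick out at most $n^{2d}$ nonempty subsets of the sample, since each subset is determined by its coordinatewise minima and maxima. By Hoeffding's inequality, a given subset of size $N$ has absolute mean noise at least $\epsilon$ with probability at most $2\exp(-N\epsilon^2/(2\tau^2))$. The probability that this happens for some such subset with $N\ge C\log n$ is at most $2n^{2d-C\epsilon^2/(2\tau^2)}$, which vanishes for large $C$. With probability tending to one, every leaf is this large. \qed

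\end{document}
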